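\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Adaptive Robust Control of Robotic Manipulators with a Gain within Any Prescribed Margin of the Unknown Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust feedback linearization needs a gain that dominates the model mismatch. When the mismatch is unknown, adaptive laws can find such a gain, but they may command far more torque than is needed. We give an update law that avoids this for fully actuated Lagrangian systems with exact, continuous-time position and velocity measurements. Only local regularity of the robot and of its model is assumed. From every initial state, the torque is continuous and the error stays in a prescribed tube around the response obtained with a perfect model. At every instant, the robust gain exceeds a fading maximum of the mismatch torque by at most a prescribed margin. Here the mismatch is measured in any norm fixed in advance, over velocities within one tube radius of the actual one. The bound has the optimal coefficient, one, whatever the inertia matrix. In contrast, with two or more joints, neither norm-driven adaptive sliding mode laws nor convex barrier laws can combine a uniform error bound with any finite coefficient. The price is an internal feedback gain that is exponential in the number of joints, and unbounded in time if the tube shrinks to zero.
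\end{abstract}

\section{Introduction}

A manipulator must follow its reference accurately and with torques that its motors can deliver. Feedback linearization meets both requirements in a predictable way when the model is exact. Otherwise a robust term is added, whose gain is computed from bounds on the mismatch \cite{corless}, \cite[Sec.~8.5.3]{siciliano}. For models learned from data, such bounds are rarely available.

Abdelwahab, Giacomuzzo, Dalla Libera and Carli \cite{source} proposed to raise the gain whenever a nominal Lyapunov function fails to decrease. Their main result states that the gain stays bounded and the error approaches a boundary layer. They assume a globally bounded mismatch, a relative inertia error below one, and a Lyapunov function that already decreases outside a compact set without the robust term. They leave open how to let the gain decrease.

Several other approaches dispense with known bounds. They include adaptive sliding modes \cite{huang,plestan}, their extensions to state-dependent uncertainty \cite{roy,li}, barrier function gains \cite{obeid,cruz}, prescribed performance control \cite{ppc} and funnel control \cite{irs,bir}. The strongest of these results give a prescribed transient and asymptotic tracking with a continuous input \cite{bir,bric,rise}. Convergence without known bounds is therefore well understood.

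Less is known about the size of the input. For a single input, barrier laws avoid overestimation \cite{obeid}. Equivalent-control methods approach the minimal gain once sliding is established, for sufficiently smooth disturbances \cite{utkin,edwards}. Input-constrained funnel control respects a given limit by relaxing the error bound \cite{berger}. For several coupled joints and a fixed error bound, the input estimates that we know of depend on the unknown inertia matrix.

The main contribution of this paper is a law that keeps a prescribed error bound and satisfies, at all times,
\[
\text{robust gain}\le\text{fading maximum of the mismatch}+\delta,
\]
for any chosen margin $\delta>0$ (Theorem~\ref{thm:main}; the right-hand side is defined in \eqref{eq:mu} and \eqref{eq:mul}). It needs full actuation, exact state measurements and local regularity, but none of the three assumptions of \cite{source} recalled above. For bounded and uniformly continuous data, one tuning also gives acceleration tracking, and another makes the gain converge to the instantaneous size of the mismatch.

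The difficulty is specific to several joints, where a light direction can be disturbed while a heavy one is almost frozen. We overcome it with a boundary layer estimate that does not involve the condition number of the inertia matrix (Lemma~\ref{lem:key}). Two ingredients of the design are classical: the integral sliding variable \cite{shi}, which was combined with adaptive gains in \cite{song}, and the stepwise increase of a gain at threshold crossings \cite{miller}. Bounds in which dimension replaces conditioning also occur for the length of gradient flows \cite{gupta}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:control} presents the controller and its analysis. Section~\ref{sec:bb} discusses learned models, Section~\ref{sec:comp} proves lower bounds for other controllers, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:problem}

Consider a system with coordinates $q\in\R^N$,
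\begin{equation}\label{eq:plant}
M(q)\ddot q+n(q,\dot q)+d(t,q,\dot q)=\tau,
\end{equation}
where $M$ is symmetric positive definite, $n=C(q,\dot q)\dot q+g(q)$, and $d$ collects friction and external torques. We take $C$ in Christoffel form. Then $C(q,v)w$ is bilinear and symmetric in $(v,w)$, and \cite{siciliano}
\begin{equation}\label{eq:skew}
\dot M=C(q,\dot q)+C(q,\dot q)^T.
\end{equation}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm.

Given a reference $q_d$, put $e=q_d-q$ and $\xi=[e^T\ \dot e^T]^T$. With a model $\widehat M,\widehat n$ and symmetric positive definite $K_P,K_D$, the control is
\begin{equation}\label{eq:tau}
\tau=\widehat Ma+\widehat n+u,\qquad a=\ddot q_d+K_Pe+K_D\dot e,
\end{equation}
where $u$ is the robust torque. Setting $y=a-\ddot q$ gives
\begin{equation}\label{eq:err}
\dot\xi=H\xi+Dy,\qquad My=\Delta-u,
\end{equation}
where
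\[
H=\begin{bmatrix}0&I\\-K_P&-K_D\end{bmatrix},\qquad
D=\begin{bmatrix}0\\I\end{bmatrix},
\]
and $\Delta=(M-\widehat M)a+n-\widehat n+d$ is the \emph{mismatch torque}. With $\Delta=u=0$ the error would be $\xi^\circ(t)=e^{Ht}\xi(0)$.

The scheme of \cite{source} has $d=0$ and
\[
u=\widehat M\frac{\rho z}{\max\{\|z\|,\epsilon\}},\qquad z=D^TQ\xi,
\]
where $V=\xi^TQ\xi$ is a Lyapunov function for $H$. The gain $\rho$ grows at a constant rate while $\dot V\ge0$ and $\|z\|\ge\epsilon$. A modified law also raises it when $\dot V$ is slightly negative. It is assumed that $\|I-M^{-1}\widehat M\|\le\alpha<1$, $\|n-\widehat n\|\le\Phi$, $\|\ddot q_d\|\le Q_M$ and $\|M^{-1}\|\le M_{max}$. Moreover, $M^{-1}\Delta$ is Lipschitz in time, and for $\rho=0$ one has $\dot V<0$ outside a ball of radius $\xi_M$. The conclusion \cite[Cor.~6]{source} is convergence to $S_\epsilon=\{\xi:\|z\|<\epsilon\}$, and the gain bound is
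\begin{equation}\label{eq:old}
\bar\rho=\frac{\alpha Q_M+\alpha\|K\|\xi_M+M_{max}\Phi}{1-\alpha},
\end{equation}
with $K=[K_P\ K_D]$. In the resulting bound on $u$, the mismatch $\Phi$ is multiplied by $\|\widehat M\|M_{max}/(1-\alpha)$.

\begin{remark}
For the unmodified law, \cite[Prop.~5]{source} asserts that either $\xi$ approaches $S_\epsilon$ or $\dot e\to0$. This can fail. Identify $\R^2$ with $\mathbb C$ and take $M=K_P=I$, $K_D=2I$, $n=\widehat n=0$, $H^TQ+QH=-I$ and $\widehat M=cI$, with $c<1$ close to $1$. Let $q_d=Ae^{i\beta t}$, where $\beta=\sqrt{c-c^2}$. The hypotheses above hold. For $\rho=0$ there is a solution $\xi=e^{i\beta t}(\xi_1+e^{-ct}\xi_2)$ with $\xi_2\ne0$, and we choose the sign of $\xi_2$ so that $\operatorname{Re}\xi_1^*Q\xi_2\ge0$. Then $\dot V<0$ for all $t$, so $\rho$ stays zero. Yet $\|z\|$ and $\|\dot e\|$ tend to positive limits proportional to $A$.
\end{remark}

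We now state our objective. Torques are measured in a norm $|\cdot|$ chosen by the designer, for instance a weighted maximum norm that reflects the ratings of the motors. Let $|\cdot|_*$ be its dual. After scaling, there is a known $\kappa\ge1$ with
\[
\|x\|\le|x|_*\le\kappa\|x\|,\qquad |u|\le\|u\|\le\kappa|u|.
\]
The designer also chooses
\begin{itemize}
\item a tube radius $r(t)=r_0e^{-\omega t}$, where $r_0>0$, $\omega\ge0$ and $H+\omega I$ is Hurwitz;
\item a nonincreasing $C^1$ margin $\delta(t)>0$;
\item a continuous forgetting rate $\lambda(t)\ge0$.
\end{itemize}
Along a trajectory, the size of the mismatch is
\begin{equation}\label{eq:mu}
\mu(t)=\max_{\|w\|\le r(t)}|\Delta_w(t)|,
\end{equation}
where
\[
\Delta_w=(M-\widehat M)a+(n-\widehat n)(q,\dot q+w)+d(t,q,\dot q).
\]
Thus $\Delta_0=\Delta$, and $\mu$ exceeds $|\Delta|$ by at most the variation of $n-\widehat n$ under a velocity change of size $r$. The \emph{fading maximum} of $\mu$ is
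\begin{equation}\label{eq:mul}
\mu_\lambda(t)=\sup_{0\le s\le t}\Big(\mu(s)-\int_s^t\lambda\Big).
\end{equation}
It never exceeds $\sup_{[0,t]}\mu$. It equals $\mu(t)$ if $\mu$ decreases no faster than at rate $\lambda$. Neither $\mu$ nor $\mu_\lambda$ is available to the controller. The objective is to ensure $\|\xi-\xi^\circ\|\le r$ and $|u|\le\mu_\lambda+\delta$ at all times.

\section{Adaptive robust feedback linearization control}\label{sec:control}

Fix a smooth function $\psi$ with positive definite Hessian such that
\begin{equation}\label{eq:psi}
|x|_*\le\psi(x)\le|x|_*+1,
\end{equation}
and let $\sigma=\nabla\psi$. Convexity and \eqref{eq:psi} give $|\sigma|\le1$. One can take $\psi=\sqrt{1+\|x\|^2}$ for the Euclidean norm and $\psi=\sum_i\sqrt{N^{-2}+x_i^2}$ for the maximum norm. For any norm, one can convolve $|\cdot|_*$ with a narrow centered Gaussian.

Put $G(s)=e^{(H+\omega I)s}D$ and
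\[
\Gamma=\max\Big\{3\sqrt N,\ 2\int_0^\infty(2+s)\|G'(s)\|\,ds\Big\}.
\]
Let $B(t)$ be the maximum of $\|\widehat n(q,\dot q+w)\|$ over all $\|w\|\le r(t)$ and all states with $\|\xi-\xi^\circ(t)\|\le r(t)$. Write $\ell=2\lambda/\delta$ and choose a nondecreasing $C^1$ function
\begin{equation}\label{eq:b}
b\ge\kappa+\ell+2B/\delta.
\end{equation}
These quantities depend only on the design choices, the model, the reference and the initial state.

The controller has states $x\in\R^N$ and $\nu\ge1$, with $x(0)=0$ and $\nu(0)=1$. Its output is
\begin{equation}\label{eq:u}
u=\rho\,\sigma(x),\qquad\rho=\delta\nu/2.
\end{equation}
It operates in stages $[t_j,t_{j+1})$, with $t_0=0$. In stage $j$ we set
\[
\nu_j=\nu(t_j),\quad R_j=(7\kappa\nu_j)^N,\quad
k(t)=\Gamma\nu_j^2R_j\frac{b(t)}{r(t)},
\]
and the states evolve according to
\begin{equation}\label{eq:flow}
\dot x=k\,(a-\ddot q),\qquad
\nu(t)=\max\Big\{1,\nu_j-\int_{t_j}^t\ell\Big\}.
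\end{equation}
No acceleration is measured, since $x=v-k\dot q$ with $\dot v=ka+\dot k\dot q$. The stage ends when $\|x\|$ reaches $R_j$, if it ever does. The update is then
\begin{equation}\label{eq:jump}
\nu^+=\nu^-+1,\qquad\sigma(x^+)=\frac{\nu^-}{\nu^+}\,\sigma(x^-).
\end{equation}
It raises $\rho$ by $\delta/2$ and leaves $u$ unchanged.

The point $x^+$ is well defined. Indeed, the strictly convex function $\psi(x)-(\nu^-/\nu^+)\sigma(x^-)^Tx$ is at least $\|x\|/\nu^+$, and $x^+$ is its unique minimizer. Its value at $0$ is at most $1$, so
\begin{equation}\label{eq:start}
\|x(t_j)\|\le\nu_j<R_j\quad\text{for every }j.
\end{equation}

The main result needs only the following assumption.

\begin{assumption}\label{ass:reg}
$M$ is $C^1$, $q_d$ is $C^2$, and $g,\widehat M,\widehat n$ are continuous. The function $d$ is measurable in $t$, continuous in $(q,\dot q)$, and bounded on bounded sets.
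\end{assumption}

We want to show that a stage can end only if the mismatch has come close to the gain. The usual energy function $x^TMx$ cannot show this, because its bound on $\|x\|$ contains the square root of the unknown condition number of $M$. The next lemma removes that factor.

\begin{lemma}\label{lem:key}
Let $\bar\nu\ge1$ and $R=(7\kappa\bar\nu)^N$. On an interval starting at $t_0$, let $M(t)$ be a $C^1$ symmetric positive definite matrix, and let $x$ be absolutely continuous with $\|x(t_0)\|\le\bar\nu$. Suppose that, almost everywhere,
\[
M\dot x=\gamma(t)\big(f(t)-\sigma(x)\big),\qquad\gamma>0,
\]
\[
|f|\le1-\frac1{\bar\nu},\qquad
\|\dot M\|\le\frac{\gamma}{3\sqrt N\,\bar\nu R}.
\]
Then $\|x\|\le0.9R$ on the whole interval.
\end{lemma}

\begin{proof}
By continuity, it suffices to prove the bound on an initial interval on which $\|x\|\le R$.

Let $m_1\ge\dots\ge m_N$ be the eigenvalues of $M$. They are locally Lipschitz, with $|\dot m_i|\le\|\dot M\|$ almost everywhere. At each time, let $x_i$ be the coordinates of $x$ in a corresponding orthonormal eigenbasis. We never differentiate this basis. With $\varphi(s)=\max\{0,\min\{s,2-s\}\}$, define
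\[
F_i=\varphi(M/m_i),\qquad W_i=x^TF_ix.
\]
Since $0\le\varphi\le1$ and $\varphi(1)=1$,
\begin{equation}\label{eq:W}
x_i^2\le W_i\le\|x\|^2.
\end{equation}

We first bound $\dot F_i$. If $X,Y$ are symmetric with orthonormal eigenpairs $(\alpha_h,v_h)$ and $(\beta_l,w_l)$, then in the Frobenius norm
\begin{align*}
\|\varphi(X)-\varphi(Y)\|_F^2
&=\sum_{h,l}\big(\varphi(\alpha_h)-\varphi(\beta_l)\big)^2(v_h^Tw_l)^2\\
&\le\|X-Y\|_F^2\le N\|X-Y\|^2.
\end{align*}
This controls the variation of $M$ for fixed $m_i$. For fixed $s>0$, the derivative of $m\mapsto\varphi(s/m)$ is at most $2/m$ in modulus, because $\varphi$ vanishes beyond $2$. Hence $F_i$ is locally Lipschitz and
\[
m_i\|\dot F_i\|\le(\sqrt N+2)\|\dot M\|\le\frac{\gamma}{\bar\nu R}.
\]
With $p=m_iM^{-1}F_ix$ and $\|x\|\le R$, it follows that
\begin{equation}\label{eq:Wdot}
m_i\dot W_i\le2\gamma\,p^T\big(f-\sigma(x)\big)+\gamma\|x\|/\bar\nu.
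\end{equation}

Put $L_i=(7\kappa\bar\nu)^i$. We prove by induction that, at all times,
\begin{equation}\label{eq:ind}
x_1^2+\dots+x_i^2\le\tfrac{37}{49}L_i^2.
\end{equation}
This is trivial for $i=0$. Assume it for $i-1$. The coordinates of $p$ are those of $x$ multiplied by $(m_i/m_l)\varphi(m_l/m_i)$. These factors lie in $[0,1]$ and equal $1$ for $l\ge i$. Therefore $|x-p|_*\le\kappa L_{i-1}$. Convexity, \eqref{eq:psi} and the bound on $f$ give
\begin{align*}
p^T\sigma(x)&\ge\psi(x)-\psi(x-p)\ge|x|_*-\kappa L_{i-1}-1,\\
p^Tf&\le(1-1/\bar\nu)|x|_*+\kappa L_{i-1}.
\end{align*}
Substituting in \eqref{eq:Wdot} and using $\kappa L_{i-1}\ge1$, we obtain
\[
m_i\dot W_i\le\gamma\big(6\kappa L_{i-1}-\|x\|/\bar\nu\big).
\]
By \eqref{eq:W}, $\dot W_i<0$ almost everywhere on the set where $W_i>(6\kappa\bar\nu L_{i-1})^2$. Initially $W_i\le\bar\nu^2$, so this level is never exceeded. Thus
\[
x_1^2+\dots+x_i^2\le(1+36\kappa^2\bar\nu^2)L_{i-1}^2\le\tfrac{37}{49}L_i^2.
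\]
This proves \eqref{eq:ind}. The case $i=N$ gives $\|x\|\le0.9R$.
\end{proof}

We can now prove the main result. Within each stage, solutions are understood in the sense of Carath\'eodory.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:reg} hold. For every initial state, system \eqref{eq:plant} with the controller \eqref{eq:tau}, \eqref{eq:u}--\eqref{eq:jump} has a solution. Every maximal solution is defined on $[0,\infty)$, has finitely many updates on bounded intervals, and has continuous torque $\tau$. For all $t\ge0$,
\begin{itemize}
\item[(i)] $\|\xi(t)-e^{Ht}\xi(0)\|\le r(t)$;
\item[(ii)] $|u(t)|\le\rho(t)\le\mu_\lambda(t)+\delta(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Local solutions exist in each stage, and stages have positive length by \eqref{eq:start}. We first prove (i) and (ii) on the interval of existence.

\emph{Step 1: the tube.} In stage $j$ we have $y/r=\dot x/(\Gamma\nu_j^2R_jb)$ and $\|x\|\le R_j$. Since $1/b$ is nonincreasing, integration by parts gives
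\[
\Big\|\int_s^{s'}\frac yr\Big\|\le\frac{2}{\Gamma\nu_j^2\,b(s)}
\qquad(t_j\le s\le s'\le t_{j+1}).
\]
To sum these bounds, consider the positive function $1/(\nu b)$. At an update time $t_j$ it drops by at least $1/(\nu_j^2b(t_j))$. Between updates its derivative is at most $\ell/b\le1$. Hence, for any $s\le t$,
\[
\sum_{s<t_j\le t}\frac1{\nu_j^2\,b(t_j)}\le\frac1{b(s)}+t-s.
\]
Adding the stage that contains $s$, we get
\begin{equation}\label{eq:budget}
\Big\|\int_s^t\frac yr\Big\|\le\frac2\Gamma\Big(\frac2{b(s)}+t-s\Big).
\end{equation}
By \eqref{eq:err}, the identity $G(s)=-\int_s^\infty G'$ and Fubini's theorem,
\begin{align*}
\frac{\xi(t)-\xi^\circ(t)}{r(t)}
&=\int_0^tG(s)\frac{y(t-s)}{r(t-s)}\,ds\\
&=-\int_0^\infty G'(s)\Big(\int_{\max\{0,t-s\}}^t\frac yr\Big)ds.
\end{align*}
By \eqref{eq:budget} and $b\ge1$, the inner integral has norm at most $2(2+s)/\Gamma$. The definition of $\Gamma$ now gives (i).

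\emph{Step 2: the mismatch bounds $\dot M$.} For $\|w\|=r$, the symmetry of the Coriolis term gives
\begin{align*}
4C(q,\dot q)w&=n(q,\dot q+w)-n(q,\dot q-w)\\
&=\Delta_w-\Delta_{-w}+\widehat n(q,\dot q+w)-\widehat n(q,\dot q-w).
\end{align*}
By (i), the right-hand side has norm at most $2\kappa\mu+2B$. With \eqref{eq:skew}, this yields
\begin{equation}\label{eq:Mdot}
\|\dot M\|\le(\kappa\mu+B)/r.
\end{equation}

\emph{Step 3: updates occur only when needed.} We claim that, if stage $j$ ends, it contains a time $s$ with
\begin{equation}\label{eq:cert}
\mu(s)>\rho(s)-\delta(s)/2.
\end{equation}
Suppose not. By \eqref{eq:err} and \eqref{eq:flow}, $M\dot x=\gamma(f-\sigma(x))$ with $\gamma=k\rho$ and $f=\Delta/\rho$. Throughout the stage,
\[
|f|\le1-1/\nu\le1-1/\nu_j.
\]
Also $\mu\le\rho$ and $\delta/2\le\rho$, so \eqref{eq:Mdot} and \eqref{eq:b} imply
\[
\|\dot M\|\le\frac{\rho b}{r}=\frac{\gamma}{\Gamma\nu_j^2R_j}
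\le\frac{\gamma}{3\sqrt N\,\nu_jR_j}.
\]
By \eqref{eq:start}, Lemma~\ref{lem:key} applies with $\bar\nu=\nu_j$. It gives $\|x\|\le0.9R_j$, so the stage cannot end. This proves the claim.

\emph{Step 4: the gain.} Define
\[
Z(t)=\sup_{0\le s\le t}\Big(\frac{2\mu(s)}{\delta(s)}-\int_s^t\ell\Big)\ge0.
\]
Inequality \eqref{eq:cert} reads $\nu(s)<1+2\mu(s)/\delta(s)$. By \eqref{eq:flow} we get $\nu(t_{j+1}^-)\le1+Z(t_{j+1})$, and hence $\nu_{j+1}\le2+Z(t_{j+1})$. For $t\ge t_{j+1}$ we have $Z(t)\ge Z(t_{j+1})-\int_{t_{j+1}}^t\ell$, so $\nu\le2+Z$ throughout stage $j+1$. This also holds in stage $0$, where $\nu=1$.

Since $\delta$ is nonincreasing,
\[
\frac{2\mu(s)}{\delta(s)}-\int_s^t\ell
\le\frac2{\delta(s)}\Big(\mu(s)-\int_s^t\lambda\Big)
\le\frac{2\mu_\lambda(t)}{\delta(t)}.
\]
Thus $Z\le2\mu_\lambda/\delta$, and (ii) follows from \eqref{eq:u}.

\emph{Step 5: continuation.} On a bounded interval of existence, (i) bounds $q$ and $\dot q$, and therefore $\mu$ and $\nu$. The number of updates up to time $t$ is at most $\nu(t)-1+\int_0^t\ell$, so it is bounded as well. In the last stage all states and their derivatives are bounded, and the solution can be continued. Finally, \eqref{eq:jump} preserves $u$, so $\tau$ is continuous.
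\end{proof}

Statement (i) contains the conclusion of \cite{source}. If $\|D^TQ\|r_0<\epsilon$, the error remains in $S_\epsilon$ after a finite time that does not depend on the robot. If $\omega>0$, it converges to zero exponentially. If instead $\omega=0$, the functions $\delta,\lambda,b$ are constant and $\mu\le\bar\mu$, then the internal gain is bounded too:
\[
k\le\frac{\Gamma b}{r_0}(7\kappa)^N\Big(2+\frac{2\bar\mu}{\delta}\Big)^{N+2}.
\]
With uniform regularity we can also identify the limits of the robust torque and of its gain.

\begin{corollary}\label{cor:lim}
In addition to Assumption~\ref{ass:reg}, let $q_d,\dot q_d,\ddot q_d$ be bounded and $\ddot q_d$ uniformly continuous. Let $d$ be bounded and uniformly continuous on $[0,\infty)\times\mathcal K$ for every compact $\mathcal K$. Take $\omega>0$.
\begin{itemize}
\item[(a)] If $\delta,\lambda,b$ are constant, then $u-\Delta\to0$ and $\ddot e\to0$.
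\item[(b)] If $\delta=\delta_0e^{-\omega t}$, $\lambda=\lambda_0e^{\omega t}$ with $\lambda_0>0$, and $b=b_0e^{2\omega t}$, then $\rho(t)-|\Delta(t)|\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $B$ is bounded, both forms of $b$ can satisfy \eqref{eq:b}. By Theorem~\ref{thm:main}, the signals $q,\dot q,\mu,\rho,\ddot q,y,M,M^{-1},\dot M$ are bounded. Hence $\Delta$ is uniformly continuous in time.

(a) Here $\nu$ and $x$ are bounded. The function $u$ is locally Lipschitz, and almost everywhere
\[
\dot u=\dot\rho\,\sigma(x)+e^{\omega t}\Lambda M^{-1}(\Delta-u).
\]
The derivative $\dot\rho$ is bounded, and $\Lambda=e^{-\omega t}k\rho\nabla^2\psi(x)$ is symmetric, bounded and uniformly positive definite. Given $\eta>0$, choose a globally Lipschitz $\Delta^\eta$ with $\|\Delta-\Delta^\eta\|\le\eta$. Put $E=(u-\Delta^\eta)^TM^{-1}(u-\Delta^\eta)$. Young's inequality gives
\[
\dot E\le e^{\omega t}(c_1\eta^2-c_2E)+c_\eta,
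\]
where $c_1,c_2>0$ do not depend on $\eta$. So $\limsup E\le c_1\eta^2/c_2$. Letting $\eta\to0$ shows that $u-\Delta\to0$. Then $y\to0$ and $\ddot e=y-K\xi\to0$.

(b) Since $r\to0$, we have $\mu-|\Delta|\to0$. Only times $s$ with $\int_s^t\lambda\le\sup\mu$ matter in \eqref{eq:mul}, and for these $t-s\to0$. Thus (ii) gives $\rho(t)\le|\Delta(t)|+o(1)$.

For the converse, let $J=[t-1/b(t),t]$. Since $\int_J\ell\le1$, we have $\nu\le\nu(t)+1$ on $J$, and so $|u|\le\rho(t)+o(1)$ on $J$. By \eqref{eq:budget}, the mean of $y/r$ over $J$ is bounded. Moreover, $M(q(s))-M(q(t))r(t)/r(s)\to0$ uniformly for $s\in J$. As $y$ is bounded and $r(t)\to0$, the mean of $My=\Delta-u$ over $J$ tends to zero. Hence $|\Delta(t)|\le\rho(t)+o(1)$.
\end{proof}

\begin{remark}
The radius in Lemma~\ref{lem:key} must in general grow exponentially with $N$. Take $\psi=\sqrt{1+\|x\|^2}$, $\gamma=1$, $x(t_0)=0$ and $M=\operatorname{diag}(m,\dots,m^N)$. With $\theta=1-1/\bar\nu$ and the standard basis $\mathbf e_i$, apply $f=\theta\mathbf e_i$ for a time $Tm^i$, successively for $i=1,\dots,N$. As $m\to0$, only $x_i$ moves in phase $i$. As then $T\to\infty$, it reaches its equilibrium, which multiplies $1+\|x\|^2$ by $1/(1-\theta^2)$. The final value is $(1-\theta^2)^{-N}\ge(\bar\nu/2)^N$.
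\end{remark}

\section{Black-Box Dynamics Models}\label{sec:bb}

An inertia estimate extracted from a learned torque map need not be symmetric, positive definite or invertible. Theorem~\ref{thm:main} still applies, because $u$ is not multiplied by $\widehat M$. Apart from its values, the only information used about the model is $B$, which is computed from the model itself.

The quality of the model enters (ii) only near the trajectory actually followed. If $d=0$ and the bounds $Q_M$ and $\Phi$ of Section~\ref{sec:problem} exist, then in the Euclidean norm
\[
\mu\le\|M-\widehat M\|\big(Q_M+\|K\|(\|\xi^\circ\|+r)\big)+\Phi.
\]
The factor $\|\widehat M\|M_{max}/(1-\alpha)$ that comes from \eqref{eq:old} is thus replaced by $1$.

One may also take $\widehat M=0$ and $\widehat n=0$, in which case (ii) bounds the whole torque. For continuous $d$ and a finite horizon, (i) shows that $\sup\mu$ tends to the peak torque of exact feedback linearization as $r_0\to0$. A controller with no model can therefore reproduce the ideal motion with an arbitrarily small error and an arbitrarily small excess of peak torque.

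\section{Comparison results}\label{sec:comp}

In this section $q_d=0$, $\xi(0)=0$, $n=0$ and $M$ is constant.

\subsection{First comparison: arbitrary controllers}

No controller that satisfies (i) can reduce the coefficient of $\mu_\lambda$ in (ii). Fix a continuous model, and take $M=I$ and a constant $d$. If $\|\xi\|\le r_0$ for all times, then $\dot q$ is bounded and the time average of $\tau$ tends to $d$. Hence $\sup|u|\ge|d|-c$, while $\sup\mu\le|d|+c$, with $c$ independent of $d$. Letting $|d|\to\infty$ proves the claim.

\subsection{Second comparison: sliding mode and barrier laws}

Let $\widehat M=I$, $\widehat n=0$, $0<M\le I$ and $z=\dot e+ce$ with $c>0$. The disturbance $d=f(t)+a-cM\dot e$ gives
\begin{equation}\label{eq:test}
M\dot z=f(t)-u,\qquad z(0)=0.
\end{equation}
If $z$ obeys a fixed bound, then $\Delta-f$ is bounded uniformly in $M$ and $f$. Call a law \emph{proportionate} if there is $A\ge1$ such that, for all these $M$ and all bounded measurable $f$, solutions of \eqref{eq:test} exist, all extend to $[0,\infty)$, and all satisfy
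\[
\|z\|\le A,\qquad\|u\|\le A\big(1+\sup\|f\|\big).
\]
Our controller is proportionate by Theorem~\ref{thm:main}. The law of \cite{source} is not, since its gain grows at a bounded rate and a large $f$ makes $z$ large. For $N=1$ the barrier law $u=z/(\epsilon-\|z\|)$ of \cite{obeid} is proportionate. This changes with a second joint.

\begin{proposition}\label{prop:neg}
For $N\ge2$, no law of either of the following forms is proportionate.
\begin{itemize}
\item[(a)] $u=\varrho z/\|z\|$, with any value $\|u\|\le\varrho$ allowed at $z=0$, where $\varrho(t)\in[0,\infty)$ is determined by $t$ and by the history of $\|z\|$ on $[0,t]$.
\item[(b)] $u=\nabla\Psi(z)$, where $\Psi$ is $C^2$ and strictly convex on a bounded open convex set $\Omega\ni0$, and $\|\nabla\Psi\|\to\infty$ at $\partial\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that the law is proportionate with constant $A$.

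(a) Let $h^*\le A$ be the supremum of $\|z(t)\|$ over all $M$, $f$, solutions and times. It is positive, since otherwise the finite gain produced by the zero history would dominate every constant $f$. Take a solution with $h=\|z(T)\|>0$.

Consider the inertia $\operatorname{diag}(1,m,\dots,m)$ with $m\le1$. On $[0,T]$, the path $\|z(t)\|\mathbf e_1$ produces the same gain as $z$. It therefore solves \eqref{eq:test} for a suitable forcing parallel to $\mathbf e_1$, bounded by some $E\ge1$ independent of $m$. Continue this solution with $f=E\mathbf e_2$. Then $\|u\|\le2AE$.

During the next $mh/(4AE)$ time units, $z_1\ge h(1-m/2)\ge h/2$. As long as $z_2$ has modulus at most $h/(8A)$, we have $u_2\le E/2$ and $\dot z_2\ge E/(2m)$. So the modulus of $z_2$ reaches $h/(8A)$ in this interval, and
\[
(h^*)^2\ge h^2\big((1-m/2)^2+(8A)^{-2}\big).
\]
Letting $m\to0$ and $h\to h^*$ gives a contradiction.

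(b) Let $p$ be a point of $\partial\Omega$ nearest to $0$. The open ball of radius $\|p\|$ about $0$ lies in $\Omega$, so $p/\|p\|$ is the only outer unit normal at $p$. By monotonicity of $\nabla\Psi$, every limit of $\nabla\Psi(z)/\|\nabla\Psi(z)\|$ as $z\to p$ is such a normal.

Choose a unit vector $w$ with $0<w^Tp/\|p\|<1/(6A)$. For small $s>0$, the point $z_0=p-sw$ lies in $\Omega$, satisfies $E:=\|\nabla\Psi(z_0)\|\ge1$, and
\[
w^T\nabla\Psi\le\|\nabla\Psi\|/(6A)\quad\text{on the segment }[z_0,p).
\]
Take $M^{-1}=I+ww^T/m$ and first apply $f=\nabla\Psi(z_0)$. Since $u$ is bounded, $z$ stays in a compact subset of $\Omega$. The strict Lyapunov function $(z-z_0)^TM(z-z_0)$ then shows that $z\to z_0$.

Once $z$ is close to $z_0$, switch to $f=Ew$. In the time scale $t/m$,
\[
z'=(mI+ww^T)\big(Ew-\nabla\Psi(z)\big).
\]
For $m=0$, the solution from $z_0$ moves along the segment with speed at least $E/2$ until $\|\nabla\Psi\|=3AE$. By continuous dependence, $\|u\|$ exceeds $2AE$ when $m$ is small and the switch occurs close enough to $z_0$. This contradicts $\sup\|f\|=E\ge1$.
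\end{proof}

Form (a) includes unit-vector laws with integral, barrier or funnel gains driven by $\|z\|$, of the kind used in \cite{huang,plestan,obeid,irs}. Form (b) includes time-invariant joint-by-joint barriers. Laws with additional vector integrators, such as those of \cite{bric,rise}, are not covered by the proposition.

\section{Conclusions}\label{sec:end}

For fully actuated Lagrangian systems with exact state measurements, the ideal feedback linearization response can be followed within any prescribed tube without knowing the uncertainty. The torque is continuous, and the robust gain never exceeds the fading maximum \eqref{eq:mul} of the mismatch by more than a prescribed margin. Corollary~\ref{cor:lim}(b) answers the question on decreasing gains raised in \cite{source}, for bounded and uniformly continuous data.

The results are theoretical, and measurement noise, sampling and actuator dynamics are not treated. The internal gain $k$ is conservative and, as in asymptotic funnel control \cite{bir}, unbounded when $\omega>0$. It remains open whether another controller achieves the same two bounds with an internal gain polynomial in $N$.

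\end{document}
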